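# When Are the Shifts Free? The Exact Minimax Risk of High-Dimensional Multi-Reference Alignment

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the minimax risk of multi-reference alignment, including its leading constant, with no assumption on the signal. For $m\le d^{1+o(1)}$ measurements of a signal in $\mathbb R^d$ with noise variance $\sigma^2$, the risk is asymptotic to $(\sigma^2d/m)\max\{1,x\}$, where $x\ge0$ solves $x-\log(1+x)=2m\log d/d$. Hence the unknown shifts cost nothing, to first order, up to the sharp threshold $m\sim\frac{1-\log 2}{2}\cdot\frac{d}{\log d}$. For $m=O(d/\log d)$ we also find the exact risk over Euclidean balls, and attain it without knowledge of the radius. The upper bound rests on a shell analysis in the space of shifts. In contrast, the finely quantized maximum likelihood estimator is suboptimal whenever $m\asymp d/\log d$, and loses a factor of at least three at the threshold.**

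## I. Introduction

In multi-reference alignment (MRA), a signal $\theta\in\mathbb R^d$ is to be estimated from $m$ noisy copies, each cyclically shifted by an unknown amount. With known shifts this is the Gaussian location model, whose minimax risk is $\sigma^2d/m$. Gavish and Ordentlich [1] analyzed a quantized maximum likelihood estimator (MLE) of the signal and the shifts. For essentially every signal, they showed that its loss is at most
$$\frac{32\sigma^2d}{m}\Big(\log 2+\frac{m\log d}{d}\Big)$$
with high probability. In this bound the entropy $m\log d$ of the shifts is added to the dimension. Must it really be paid for? More precisely, for how many measurements is the worst-case risk asymptotically *equal* to the risk with known shifts?

Other work on MRA does not answer this question. The rates in [2], [3] concern a fixed dimension. Romanov, Bendory and Ordentlich [4] study high dimensions under a Gaussian prior, and find a transition in sample complexity at $\|\theta\|^2=2\sigma^2\log d$. Dou, Fan and Zhou [5] obtain minimax rates, up to constants, for continuous shifts of signals whose Fourier coefficients are bounded below. The recent sharp results in [6], [7] concern recovery of the shifts, for a fixed group.

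We show that the cost of the shifts enters through a maximum rather than a sum. Let $\varphi(x)=x-\log(1+x)$ for $x\geq0$. For every sequence $1\le m\le d^{1+o(1)}$, the minimax risk over all of $\mathbb R^d$ is
$$R^*=(1+o(1))\,\frac{\sigma^2d}{m}\,\max\Big\{1,\ \varphi^{-1}\Big(\frac{2m\log d}{d}\Big)\Big\}.\tag{1}$$
The shifts are therefore free exactly when
$$\limsup\frac{m\log d}{d}\le\frac{1-\log2}{2}\approx0.153 .$$
To our knowledge, this is the first exact minimax constant for MRA with $m\asymp d/\log d$.

Our main contribution is the upper bound, which holds for every signal and every sequence of shifts. Counting candidates cannot prove it. The model is a union of $N=d^m$ subspaces of dimension $d$, and other such unions have risk at least about $d+2\log N$: take a common $(d-1)$-dimensional subspace plus one of $N$ orthogonal lines. We must show that no superposition of periodic, smooth and broadband components behaves in this way.

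To do so, we split the signal into its large Fourier coefficients and a flat remainder. When there are few large coefficients, they can be guessed at negligible cost, and they reveal part of the entropy of the shifts. The remainder is then either strong enough to resolve nearly all of the entropy that is left, or weak enough to be discarded.

Several tools are borrowed. We adapt the shell analysis of [1], indexing shells by the fraction of aligned measurements instead of by the loss. Our aggregation step is a continuous version of the progressive mixture rule [9], [10], analyzed through the mismatched estimation identity of Verdú [11] and combined with noise splitting as in [12]. The lower bound uses a Gaussian prior, as in Pinsker's theorem [8] and in [4], together with a conditional moment argument of the kind used for planted models [13], [14].

Our estimator takes exponential time. We do not determine the risk beyond $m=d^{1+o(1)}$.

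## II. Problem Formulation and General Bounds

We observe
$$Y_j=R_{k_j}\theta+\sigma Z_j,\qquad j=1,\dots,m,$$
where $R_i$ is the cyclic shift by $i\in\mathbb Z_d$, the $k_j$ are uniform on $\mathbb Z_d$, the $Z_j$ are $\mathcal N(0,I_d)$, and all are independent. For $r\in(0,\infty]$ define
$$\ell(\theta,\hat\theta)=\min_i\|\theta-R_i\hat\theta\|^2,\qquad R^*=\inf_{\hat\theta}\sup_{\|\theta\|\le r}\mathbb E\,\ell(\theta,\hat\theta).$$
Estimators may be randomized. Logarithms are natural, and limits are taken as $d\to\infty$. Put
$$L=\log d,\qquad \alpha_d=\frac{mL}{d},\qquad x_\alpha=\varphi^{-1}(2\alpha).$$
The function $\varphi$ is increasing, convex and 1-Lipschitz, with $\varphi(0)=0$.

**Theorem II.1.** *Suppose that $\alpha_d\to\alpha\in[0,\infty)$ and $mr^2/(\sigma^2d)\to s\in(0,\infty]$. Then*
$$\frac{m}{\sigma^2d}R^*\to\rho(\alpha,s)\triangleq\max\Big\{\frac{s}{1+s},\ \min\{s,x_\alpha\}\Big\},$$
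*where $\rho(\alpha,\infty)=\max\{1,x_\alpha\}$. The upper bound is achieved by an estimator that does not depend on $r$, and it holds uniformly over deterministic shifts.*

**Theorem II.2.** *For all $d\ge2$, $m\ge1$ and $r$,*
$$R^*\le\sigma^2\big(\sqrt{d/m}+\sqrt{2\log d}\big)^2.\tag{2}$$
*If $r=\infty$, $\alpha_d\to\infty$ and $m\le d^{1+o(1)}$, then $R^*=(2+o(1))\sigma^2\log d$.*

Since $x_\alpha\sim2\alpha$ as $\alpha\to\infty$, the two theorems give (1) by passing to subsequences along which $\alpha_d$ converges in $[0,\infty]$.

From now on $\sigma=1$ and $u=\sqrt m\,\theta$. For $a\in\mathbb Z_d^m$ define the isometry
$$A_aw=m^{-1/2}(R_{a_1}w,\dots,R_{a_m}w)$$
from $\mathbb R^d$ into $\mathbb R^{md}$. The model becomes $Y=X+Z$ with $X=A_ku$. We write
$$S_a=A_a^{\mathsf T}Y=m^{-1/2}\sum_jR_{-a_j}Y_j,\qquad P_a=A_aA_a^{\mathsf T}.$$
Given $(u,k)$, we have $S_k\sim\mathcal N(u,I_d)$.

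Let $\mathcal F$ be the unitary discrete Fourier transform. For a set of frequencies $B=-B$, let $\Pi_B$ be the orthogonal projection onto the real signals with spectrum in $B$. It has rank $|B|$ and commutes with the shifts.

We use Gaussian concentration: if $f$ is $b$-Lipschitz and $Z$ is standard normal, then $\mathbb Ee^{t(f(Z)-\mathbb Ef(Z))}\le e^{t^2b^2/2}$. In particular $\operatorname{Var}f(Z)\le b^2$, and a Gaussian vector $W$ with covariance at most $I$ satisfies
$$\Pr\Big(\|W\|>\sqrt{\mathbb E\|W\|^2}+t\Big)\le e^{-t^2/2},\qquad t\ge0.\tag{3}$$

### A. Aggregating a list of candidates

**Lemma II.3.** *Let $c_1,\dots,c_N\in\mathbb R^n$ and $t>0$. There is an estimator $\hat X$, with values in their convex hull, such that for every $X\in\mathbb R^n$, on observing $X+Z/\sqrt t$,*
$$\mathbb E\|\hat X-X\|^2=\frac2tD(t)\le\min_i\|c_i-X\|^2+\frac{2\log N}{t},$$
*where*
$$D(b)=-\mathbb E\log\frac1N\sum_{i}\exp\Big(\sqrt b\,\langle Z,c_i-X\rangle-\frac b2\|c_i-X\|^2\Big).$$

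*Proof.* Let $Y^{(b)}=X+Z/\sqrt b$. Let $\pi_i$ be probability weights proportional to $\exp(-\frac b2\|Y^{(b)}-c_i\|^2)$, and set $\hat X_b=\sum_i\pi_ic_i$. These weights are also proportional to the summands in $D(b)$. Differentiation and Gaussian integration by parts give
$$D'(b)=\frac12\mathbb E\sum_i\pi_i\|c_i-X\|^2-\frac12\mathbb E\sum_i\pi_i\|c_i-\hat X_b\|^2=\frac12\mathbb E\|\hat X_b-X\|^2 .$$
Draw $b$ uniformly from $(0,t)$, simulate $Y^{(b)}$ by adding independent noise to the observation, and output $\hat X_b$. Since $D(0)=0$, the risk is $2D(t)/t$. Keeping a single summand in $D(t)$ proves the inequality. □

The candidates may also depend on the data.

**Corollary II.4.** *Let $\mathcal L(Y)\subset\mathbb R^{md}$ be a possibly randomized list of at most $N$ points. Suppose that*
$$\mathbb E\min_{c\in\mathcal L(Y)}\|c-X\|^2\le g(\|u\|)$$
*for all fixed $u,k$, where $g$ is nondecreasing. Then for every $t\in(0,1)$ there is an estimator such that, for all fixed $u,k$,*
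$$m\,\mathbb E\,\ell(\theta,\hat\theta)\le\frac{g(\|u\|)}{1-t}+\frac{2\log N}{t}.$$

*Proof.* Take an independent standard normal vector $W$, and form
$$Y'=Y+\sqrt{t/(1-t)}\,W,\qquad Y''=Y-\sqrt{(1-t)/t}\,W.$$
These are independent observations of $X$, with noise variances $1/(1-t)$ and $1/t$. Apply Lemma II.3 to $Y''$, with the candidates $(1-t)^{-1/2}\mathcal L(\sqrt{1-t}\,Y')$. This bounds $\mathbb E\|\hat X-X\|^2$ by the stated expression. Let $\hat\theta$ be a uniformly chosen one of the $m$ blocks of $\hat X$. Every block of $X$ is a shift of $\theta$, so $m\,\mathbb E\ell\le\mathbb E\|\hat X-X\|^2$. □

The list $\{P_aY:a\in\mathbb Z_d^m\}$ has $g=d$ and $\log N=mL$. Optimizing over $t$ proves (2).

### B. Shells in the space of shifts

In this subsection $\alpha_d$ is bounded, and $u$ and $k$ are fixed.

**Definition II.5.** *For $a\in\mathbb Z_d^m$, an index $j$ is* aligned *if the value $a_j-k_j$ occurs at least $m/L^4$ times in the vector $a-k$. Let $J(a)$ be the set of aligned indices, and let $p(a)=|J(a)|/m$. The* pattern *of $a$ is the pair $(J(a),(a_j)_{j\in J(a)})$.*

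Our shells are the level sets of $p$. On the aligned indices, $a-k$ takes at most $L^4$ values. A pattern is specified by this set of values and, for each index, either one of the values or the label "not aligned". Hence the number of patterns is at most
$$M\triangleq(d+1)^{L^4}(L^4+1)^m=e^{o(d)}.$$
Set
$$\delta=2L^{-1/2}+\sqrt{2(\log M+L)/d}=o(1),$$
and take $d$ large enough that $\delta\le1$.

**Lemma II.6.** *Let $\Pi$ be the projection onto a symmetric set of frequencies, and let $v=\Pi u$. Suppose that $\|\mathcal Fv\|_\infty^2\le L^3$ and $\|v\|\le\sqrt{xd}+\sqrt{d/L}$, where $x>0$. There is an event $\mathcal E$, determined by $(\Pi Z_j)_{j\le m}$ and of probability at least $1-1/d$, such that for every $a$, with $p=p(a)$,*
$$\mathbb E\Big[1_{\mathcal E}\exp\Big(\frac{x\|\Pi S_a\|^2}{2(1+x)}\Big)\Big]\le\exp\Big(\frac d2\big[\log(1+x)+p\varphi(x)+3\delta x\big]\Big),\tag{4}$$
*and, for every $w\in\mathbb R^d$,*
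$$\mathbb E\Big[1_{\mathcal E}\,e^{\langle w,\Pi S_a\rangle-\|w\|^2/2}\Big]\le\exp\Big(\big(\sqrt{p(1+x)}+\delta\big)\sqrt d\,\|w\|\Big).\tag{5}$$

*Proof.* With $J=J(a)$, write $\Pi S_a=\mu_a+\xi_a$, where
$$\mu_a=\sum_{j\in J}\Big(\frac{R_{k_j-a_j}v}{m}+\frac{R_{-a_j}\Pi Z_j}{\sqrt m}\Big)+\frac1m\sum_{j\notin J}R_{k_j-a_j}v.$$
The vector $\xi_a\sim\mathcal N(0,(1-p)\Pi)$ is independent of $\mu_a$.

The second sum is the convolution of $v$ with a nonnegative vector $g$ satisfying $\|g\|_1\le1$ and $\|g\|_\infty\le L^{-4}$. By Parseval's identity, its squared norm is at most $dL^3\|g\|_2^2\le d/L$.

The first sum depends on $a$ only through its pattern. It is Gaussian, with covariance $p\Pi$ and a mean of norm at most $p\|v\|$. Its root mean square norm is therefore at most $\sqrt{p(1+px)d}+\sqrt{d/L}$. By (3) and a union bound over patterns, the event $\mathcal E$ that
$$\|\mu_a\|\le\big(\sqrt{p(1+px)}+\delta\big)\sqrt d\quad\text{for all }a\tag{6}$$
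has probability at least $1-1/d$.

For a given $a$, bound $1_{\mathcal E}$ by the indicator of (6) for that $a$ alone, and integrate over $\xi_a$. This gives (5). For (4), the Gaussian integral equals
$$\Big(\frac{1+x}{1+px}\Big)^{\operatorname{rank}(\Pi)/2}\exp\Big(\frac{x\|\mu_a\|^2}{2(1+px)}\Big).$$
Under (6), we have
$$\frac{\|\mu_a\|^2}{1+px}\le(\sqrt p+\delta)^2d\le(p+3\delta)d.$$
The integral is thus at most $\exp(\frac d2[\log(1+x)+\varphi(px)+3\delta x])$. Convexity gives $\varphi(px)\le p\varphi(x)$. □

The exponent in (4) is linear in $p$, as the entropy of a shell will be. The same lemma therefore serves on both sides of the threshold.

## III. Upper Bound for Arbitrary Signals

Throughout this section $\alpha_d\to\alpha<\infty$. The pair $(u,k)$ is fixed, and all error terms are uniform in it.

**Proposition III.1.** *For every $\varepsilon>0$ and all sufficiently large $d$, there is a randomized list $\mathcal L(Y)$ of at most $e^{\varepsilon d}$ points such that, for all $u$ and $k$,*
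$$\mathbb E\min_{c\in\mathcal L(Y)}\|c-X\|^2\le\big(\rho(\alpha,\|u\|^2/d)+\varepsilon\big)d .$$

The function $\rho(\alpha,\cdot)$ is bounded, nondecreasing and continuous on $[0,\infty]$. Corollary II.4 with $t=\sqrt\varepsilon$ therefore yields
$$\frac md\,\mathbb E\ell\le\rho(\alpha,\|u\|^2/d)+O(\sqrt\varepsilon).$$
Letting $\varepsilon\to0$ slowly gives the upper bound in Theorem II.1. The rest of this section proves the proposition.

### A. Construction of the list

Fix $\eta\in(0,1)$ with $\eta\alpha<\varepsilon$ and $\varphi^{-1}(2\alpha+\eta)<x_\alpha+\varepsilon$.

*Pilot estimate.* Let $\tilde X=A_{\tilde k}\tilde u$ minimize $\|Y-A_aw\|$ over all $a$ and $w$. Then $\|\tilde X-X\|^2\le2\langle Z,\tilde X-X\rangle$. Hence
$$\|\tilde X-X\|\le2\max_a\|Q_aZ\|,$$
where $Q_a$ projects onto $\operatorname{range}(A_a)+\mathbb RX$. By (3), the right side exceeds $2(\sqrt{d+1}+\sqrt{2mL}+t)$ with probability at most $e^{-t^2/2}$. So there is a constant $C=C(\alpha)$ for which the event
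$$\mathcal G=\Big\{\|\tilde X-X\|^2=\frac1m\sum_j\|\tilde u-R_{k_j-\tilde k_j}u\|^2\le Cd\Big\}$$
satisfies
$$\Pr(\mathcal G^c)=o(1),\qquad\mathbb E\big[\|\tilde X-X\|^2\,1_{\mathcal G^c}\big]=o(1).\tag{7}$$

*Hints.* For each symmetric $B$ with $|B|\le d/L^2$, fix a cubic lattice $\mathcal C_B$ of spacing $1/d$ in the range of $\Pi_B$. Its covering radius is at most $d^{-1/2}$. A *hint* is a pair $(B,w)$ with $w\in\mathcal C_B$. Call it *admissible* if $\|w-\Pi_BR_i\tilde u\|^2\le Cd$ for some $i$. The number of admissible hints is at most
$$(d+1)^{d/L^2}\cdot d\cdot\big(2d\sqrt{Cd}+1\big)^{d/L^2}=e^{O(d/L)}.$$

Each hint defines two estimates. The first, $\hat X^{B,w}\in\mathbb R^{md}$, is obtained block by block. Apply Lemma II.3, with $t=1$, to $\Pi_BY_j$ and the $d$ candidates $R_iw/\sqrt m$.

The second is an estimate of the shifts. Put $b_i=(R_iw-w)/\sqrt m$, and define
$$\Gamma(z)=\log\sum_{i\in\mathbb Z_d}e^{\langle z,b_i\rangle-\|b_i\|^2/2},\qquad H=\mathbb E\,\Gamma(Z_1).$$
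We have $0\le H\le L$, by $b_0=0$ and Jensen's inequality. The number $H$ is the entropy of a uniform shift given one noisy shifted copy of $w/\sqrt m$.

Let $\pi_j(i)$ be the probability distribution on $\mathbb Z_d$ proportional to $\exp(\langle Y_j,R_iw\rangle/\sqrt m)$. Set
$$\mathcal D_j=\{i:\pi_j(i)\ge e^{-H-L^{3/4}}\},$$
$$\mathcal D=\{a\in\mathbb Z_d^m:\ a_j\notin\mathcal D_j\text{ for at most }mL^{-1/8}\text{ indices }j\}.$$
Let $a^{B,w}$ maximize $\|(I-\Pi_B)S_a\|$ over $a\in\mathcal D$. Choose it arbitrarily if $\mathcal D$ is empty.

*Neighbors.* Two vectors in $\mathbb Z_d^m$ are *neighbors* if their difference takes at most $L^4$ values after at most $\eta m$ indices are deleted. Every vector has at most $Md^{\eta m}$ neighbors.

The list $\mathcal L(Y)$ consists of:

1. the points $0$ and $\tilde X$;
2. the points $\hat X^{B,w}$, for all admissible hints;
3. the points $\gamma P_aY$, where $\gamma\in\{0,1/d,\dots,1\}$ and $a$ is a neighbor of $\tilde k$, or of $a^{B,w}$ for an admissible hint.

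Its size is at most $e^{\eta\alpha d+o(d)}\le e^{\varepsilon d}$.

### B. Analysis of the list

Write
$$s=\|u\|^2/d,\qquad \Delta=\min\Big\{Cd,\ \min_{c\in\mathcal L(Y)}\|c-X\|^2\Big\}.$$
The list contains $\tilde X$, so by (7) it suffices to bound $\mathbb E\Delta$.

Suppose that, with probability $1-o(1)$, the true vector $k$ is among the vectors $a$ in item 3. Round $s/(1+s)$ upward to a grid point $\gamma$. Then
$$\begin{aligned}\mathbb E\Delta&\le\mathbb E\|\gamma P_kY-X\|^2+o(d)\\&=\big((1-\gamma)^2s+\gamma^2\big)d+o(d)\le\frac{s}{1+s}\,d+o(d),\end{aligned}\tag{8}$$
which is sufficient.

Let $B=\{f:|\mathcal Fu(f)|^2>L^3\}$. We distinguish three cases.

**Case 1: many large coefficients.** Suppose that $|B|>d/L^2$. Put $\psi(i)=\sum_{f\in B}\cos(2\pi fi/d)$. Then
$$\|R_iu-u\|^2\ge2L^3(|B|-\psi(i)),\qquad\sum_i\psi(i)^2=d|B|.$$
If $\|R_iu-u\|^2\le dL$, then $\psi(i)>|B|/2$. This can hold for at most $4d/|B|<4L^2$ shifts $i$.

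On $\mathcal G$, all but $4Cm/L$ indices satisfy $\|\tilde u-R_{k_j-\tilde k_j}u\|^2\le dL/4$. The corresponding shifts of $u$ are within squared distance $dL$ of one another. Thus $k-\tilde k$ takes at most $4L^2$ values on these indices. For large $d$, it follows that $k$ is a neighbor of $\tilde k$, and (8) applies.

**Reduction for the remaining cases.** Now let $|B|\le d/L^2$. We may assume that $w=\Pi_Bu$ belongs to $\mathcal C_B$. Indeed, rounding this component while keeping $B$ fixed moves $X$ by at most $d^{-1/2}$. It changes the law of $Y$ by at most $d^{-1/2}$ in total variation. It therefore changes $\mathbb E\Delta$ by $O(\sqrt d)$, and $\rho(\alpha,s)$ by $o(1)$.

On $\mathcal G$, some shift of $\tilde u$ is within squared distance $Cd$ of $u$, so the hint $(B,w)$ is admissible. This hint is deterministic, and we analyze its two estimates without conditioning on $\mathcal G$. Set
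$$\Pi=I-\Pi_B,\qquad v=\Pi u,\qquad x=\frac{\|v\|^2}{d},\qquad h=\frac{mH}{d}\in[0,\alpha_d].$$

**Case 2: a weak remainder.** Suppose that $\varphi(x)\le2h+\eta$. By the identity in Lemma II.3, the $j$th block of $\hat X^{B,w}$ estimates $R_{k_j}w/\sqrt m$ with risk $2(L-H)$. Its error is orthogonal to all shifts of $v$. Hence
$$\mathbb E\|\hat X^{B,w}-X\|^2=(x+2\alpha_d-2h)\,d.$$
Since $\varphi$ is 1-Lipschitz,
$$\varphi(x+2\alpha_d-2h)\le\varphi(x)+2\alpha_d-2h\le2\alpha_d+\eta .$$
The list also contains $0$, so
$$\mathbb E\Delta\le d\min\{s,\varphi^{-1}(2\alpha+\eta)\}+o(d).$$
This is sufficient by the choice of $\eta$.

**Case 3: a strong remainder.** Suppose that $\varphi(x)>2h+\eta$. We show that $k$ is a neighbor of $a^{B,w}$ with probability $1-o(1)$.

We first check that $k\in\mathcal D$ with high probability. Define $\Gamma_0$ like $\Gamma$, but keep only the terms with $\|b_i\|^2\le16L$. It is $4\sqrt L$-Lipschitz. The term $i=0$ is kept, and $\log(1+y)\le\sqrt y$, so
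$$0\le\Gamma(z)-\Gamma_0(z)\le\sum_{i:\|b_i\|^2>16L}e^{\langle z,b_i\rangle/2-\|b_i\|^2/4}.$$
Each term has Gaussian mean $e^{-\|b_i\|^2/8}\le d^{-2}$. Therefore
$$\mathbb E|\Gamma(Z_1)-H|\le4\sqrt L+2/d.$$
The variable $-\log\pi_j(k_j)$ has the law of $\Gamma(Z_1)$. Two applications of Markov's inequality give
$$\Pr(k_j\notin\mathcal D_j)\le5L^{-1/4},\qquad \Pr(k\notin\mathcal D)\le5L^{-1/8}.$$

Next, $\|\Pi S_k\|^2$ has mean at least $(1+x)d-d/L^2$ and variance at most $4(1+x)d$. By Chebyshev's inequality it exceeds
$$T=(1-\delta)(1+x)d$$
with probability $1-o(1)$. Thus $a^{B,w}\in\mathcal D$ and $\|\Pi S_{a^{B,w}}\|^2\ge T$ with probability $1-o(1)$.

It remains to exclude the shells with $p\le1-\eta$. Lemma II.6 applies to $v$ by the definition of $B$. For a fixed $a$ with $p(a)=p$, (4) and Markov's inequality give
$$\Pr\big(\mathcal E,\ \|\Pi S_a\|^2\ge T\big)\le\exp\Big(-\frac d2\big[(1-p)\varphi(x)-4\delta x\big]\Big).\tag{9}$$
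The set $\mathcal D$ depends only on $(\Pi_BY_j)_j$, so it is independent of the event in (9). Since $|\mathcal D_j|\le e^{H+L^{3/4}}$, the number of vectors in $\mathcal D$ with a given pattern of aligned fraction $p$ is at most
$$2^m\,d^{mL^{-1/8}}\,e^{(1-p)m(H+L^{3/4})}=e^{(1-p)hd+o(d)}.\tag{10}$$

Condition on $\mathcal D$, multiply (9) by (10), and sum over patterns. The probability that $\mathcal E$ occurs and some $a\in\mathcal D$ with $p(a)\le1-\eta$ reaches $T$ is at most
$$M\exp\Big(-\frac d2\big[\eta(\varphi(x)-2h)-4\delta x\big]+o(d)\Big).\tag{11}$$
For large $d$,
$$\varphi(x)-2h\ge\max\{\eta,\ \varphi(x)-2\alpha-1\}\ge c(1+x),$$
where $c>0$ depends only on $\alpha$ and $\eta$. Hence (11) tends to zero uniformly in $x$.

Thus $p(a^{B,w})>1-\eta$ with probability $1-o(1)$. On this event $k$ is a neighbor of $a^{B,w}$, and (8) applies. This proves Proposition III.1. □

## IV. Lower Bounds

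In Subsections A and B we use the prior $u\sim\nu=\mathcal N(0,xI_d)$, with a fixed $x\in(0,s)$, where $s$ is the limit in Theorem II.1. Under this prior $\|\theta\|\le r$ with probability $1-o(1)$. A lower bound on the loss that holds with high probability therefore also bounds $R^*$, up to a factor $1-o(1)$.

### A. Known shifts

Reveal $k$, and put $\lambda=x/(1+x)$. The posterior law of $u$ is $\mathcal N(\lambda S_k,\lambda I_d)$. Among balls of a given radius, the one centered at the mean has the largest posterior probability. For every estimator $\hat u$ and every $\varepsilon\in(0,1)$, a union bound over shifts gives
$$\Pr\Big(\min_i\|u-R_i\hat u\|^2\le(1-\varepsilon)\lambda d\Big)\le d\Pr\big(\chi_d^2\le(1-\varepsilon)d\big)\to0.$$
Letting $\varepsilon\downarrow0$ and $x\uparrow s$ shows that $\liminf mR^*/d\ge s/(1+s)$.

### B. Signals hidden by the shifts

Define the correlation between two orbits by
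$$q(u,w)=\max_i\frac{|\langle u,R_iw\rangle|}{\|u\|\|w\|},$$
with $q=0$ if either vector vanishes. Then
$$\min_i\|u-R_iw\|^2\ge(1-q(u,w))\big(\|u\|^2+\|w\|^2\big).\tag{12}$$
If $u$ is fixed and $w$ has a uniformly random direction, the standard spherical cap bound gives
$$\Pr(q(u,w)\ge\varepsilon)\le2d\,e^{-\varepsilon^2d/2}.\tag{13}$$

**Proposition IV.1.** *Let $\alpha_d\to\alpha\in(0,\infty)$, and let $u\sim\mathcal N(0,xI_d)$ with $0<x<x_\alpha$. Every sequence of estimators satisfies $q(u,\hat u)\to0$ in probability.*

*Proof.* We first treat a sample $u'$ from the posterior. The density of $Y$ relative to pure noise is
$$\Lambda=d^{-m}\sum_a\int e^{\langle w,S_a\rangle-\|w\|^2/2}\,d\nu(w).$$
In particular $\Pr(\Lambda<1/d)\le1/d$. Let $\Lambda_\varepsilon$ be the same expression with the integrals restricted to $\{w:q(u,w)\ge\varepsilon\}$. Then
$$\Pr(q(u,u')\ge\varepsilon)=\mathbb E[\Lambda_\varepsilon/\Lambda].$$

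With probability $1-o(1)$, the vector $u$ satisfies the hypotheses of Lemma II.6 with $\Pi=I$. Condition on such a $u$ and on $k$. We bound $\mathbb E[1_{\mathcal E}\Lambda_\varepsilon]$ by splitting the shells at a small constant $\eta>0$.

Consider first the terms with $p(a)<\eta$, and put $\beta=\sqrt{\eta(1+x)}+\delta$. The norm and direction of $w\sim\nu$ are independent. By (5), (13) and Gaussian concentration, these terms contribute at most
$$2d\,e^{-\varepsilon^2d/2}\int e^{\beta\sqrt d\|w\|}d\nu(w)\le2d\exp\Big(d\Big[-\frac{\varepsilon^2}2+\beta\sqrt x+\frac{\beta^2x}2\Big]\Big).$$
Choose $\eta$ small enough that this is $e^{-\Omega(d)}$.

For $p(a)\ge\eta$, drop the restriction on $w$. The integral becomes
$$(1+x)^{-d/2}\exp\Big(\frac{x\|S_a\|^2}{2(1+x)}\Big).$$
At most $d^{(1-p)m}$ vectors share a pattern of aligned fraction $p$. By (4), these terms contribute at most
$$M\max_{\eta\le p\le1}\exp\Big(\frac d2\big[p(\varphi(x)-2\alpha_d)+3\delta x\big]\Big)=e^{-\Omega(d)},$$
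because $\varphi(x)<2\alpha$. Since $\Lambda_\varepsilon/\Lambda\le1$, we conclude that, for every $\varepsilon>0$,
$$\Pr(q(u,u')\ge\varepsilon)\le o(1)+d\,e^{-\Omega(d)}\to0 .$$

Now let $\hat u$ be any estimator. Given $Y$, draw $n=\lceil2/\varepsilon^2\rceil$ independent posterior samples $u^1,\dots,u^n$, independently of $\hat u$. Suppose that $q(u^l,\hat u)\ge\varepsilon$ for all $l$. After shifting, changing signs and normalizing, we obtain unit vectors $e_l$ whose inner products with $\hat u/\|\hat u\|$ are all at least $\varepsilon$. Then
$$n^2\varepsilon^2\le\Big\|\sum_le_l\Big\|^2\le n+n^2\max_{l\ne l'}q(u^l,u^{l'}),$$
so some pair has correlation at least $\varepsilon^2/2$. Each pair has the law of $(u,u')$. Jensen's inequality gives
$$\begin{aligned}\Pr(q(u,\hat u)\ge\varepsilon)^n&\le\Pr\big(q(u^l,\hat u)\ge\varepsilon\text{ for all }l\big)\\&\le n^2\Pr\big(q(u,u')\ge\varepsilon^2/2\big)\to0.\qquad\square\end{aligned}$$

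By (12), for $x<\min\{s,x_\alpha\}$ every estimator has $m\ell\ge(1-o(1))xd$ with high probability. Hence $\liminf mR^*/d\ge\min\{s,x_\alpha\}$, a bound that is trivial when $\alpha=0$. Together with Subsection A and Section III, this proves Theorem II.1. □

### C. Many measurements

We now finish the proof of Theorem II.2. When $\alpha_d\to\infty$, the right side of (2) is $(2+o(1))L$. For the lower bound, fix $b\in(0,2)$ and draw $\theta$ uniformly from the sphere $\|\theta\|^2=bL$. This is below the template matching threshold identified in [4].

Let $c_i=\langle\theta,R_i\theta\rangle/\|\theta\|^2$ and $\kappa=\max_{i\ne0}|c_i|$. For $i\ne0$, the matrix $R_i$ is orthogonal and has zero trace. Write $\theta$ as a normalized Gaussian vector. Bernstein's inequality for Gaussian quadratic forms and a union bound then give $\mathbb E\kappa=O(\sqrt{L/d})$.

Let $P_\theta$ be the law of one measurement. By symmetry,
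$$D_{\rm KL}(P_\theta\|P_0)=\mathbb E_Z\log\frac1d\sum_ie^{\langle\theta+Z_1,R_i\theta\rangle-bL/2}.$$
Put $V=\langle\theta+Z_1,\theta\rangle\sim\mathcal N(bL,bL)$. Given $V$, the $i$th summand has mean $e^{c_iV-c_i^2bL/2}$. Conditional Jensen's inequality gives
$$\begin{aligned}D_{\rm KL}(P_\theta\|P_0)&\le\mathbb E\log\big(e^{\kappa|V|}+d^{-1}e^{V-bL/2}\big)\\&\le\kappa\,\mathbb E|V|+\mathbb E\log\big(1+d^{-1}e^{V-bL/2}\big).\end{aligned}$$
Choose $\gamma\in(0,1)$ with $(1+\gamma)b<2$. Since $\log(1+y)\le y^\gamma/\gamma$, the last term is at most $\gamma^{-1}d^{-\gamma(1-(1+\gamma)b/2)}$. Consequently, for some $c>0$,
$$I(\theta;Y)\le m\,\mathbb E_\theta D_{\rm KL}(P_\theta\|P_0)=O(md^{-c})=o(d).$$
The data processing inequality and (13) now show that every estimator satisfies
$$\Pr(q(\theta,\hat\theta)\ge\varepsilon)\le\frac{I(\theta;Y)+\log2}{\varepsilon^2d/2-\log(2d)}\to0.$$
By (12), $R^*\ge(1-o(1))bL$. Letting $b\uparrow2$ completes the proof. □

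### D. The quantized MLE

Finally, we return to the estimator of [1]. Let $\mathcal C\subset\mathbb R^d$ be a closed $\tau$-cover of $\mathbb R^d$ in squared Euclidean distance. The quantized MLE minimizes $\sum_j\|Y_j-R_{a_j}c\|^2$ over $(c,a)\in\mathcal C\times\mathbb Z_d^m$, and outputs $c$. The choice $\mathcal C=\mathbb R^d$ gives the unquantized joint MLE.

**Theorem IV.2.** *If $\alpha_d\to\alpha\in(0,\infty)$ and $\tau=o(\sigma^2d/m)$, the quantized MLE satisfies*
$$\liminf\ \frac{m}{\sigma^2d}\sup_{\theta\in\mathbb R^d}\mathbb E\,\ell(\theta,\hat\theta)\ge1+2x_\alpha .$$

*Proof.* Let $(\hat\theta,\hat k)$ be the minimizer, and put $\hat u=\sqrt m\,\hat\theta$. The identity
$$\|Y-A_aw\|^2=\|Y\|^2-\|S_a\|^2+\|w-S_a\|^2$$
and the covering property give
$$\|\hat u-S_{\hat k}\|^2\le m\tau,\qquad \|S_{\hat k}\|^2\ge\|S_k\|^2-m\tau.$$
Take $u\sim\mathcal N(0,xI_d)$ with $0<x<x_\alpha$. Then $S_k\sim\mathcal N(0,(1+x)I_d)$. Since $m\tau=o(d)$, with high probability
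$$\|\hat u\|^2\ge(1+x-o(1))d,\qquad\|u\|^2=(x+o(1))d.$$
Proposition IV.1 and (12) give $m\ell\ge(1+2x-o(1))d$ with high probability. Let $x\uparrow x_\alpha$. □

The worst-case risk of this estimator thus exceeds the minimax risk by an asymptotic factor of at least $(1+2x_\alpha)/\max\{1,x_\alpha\}$. This factor is greater than one for every $\alpha>0$. It equals three at $\alpha=(1-\log2)/2$, where the estimator of Section III still attains the known-shift risk $\sigma^2d/m$.
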